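# A Short Convergence Proof of Stochastic Dual Coordinate Ascent for Sign Constrained Linear Predictors

Claude

*Autonomous unpublished manuscript*

**SUMMARY** *Sign constraints* fix in advance the signs of some weights of a linear predictor. Takada et al. showed that stochastic dual coordinate ascent (SDCA) keeps its exponential convergence under these constraints. This paper gives a simpler proof of their theorem, with the same algorithm, assumptions and constants. Instead of expanding the dual objective, we work with the quadratic function whose minimum it is. The gain of an iteration then follows by completing one square, and no smoothness bound on the dual objective is needed.

**key words:** *sign constraints, stochastic dual coordinate ascent, empirical risk minimization, lower models, exponential convergence.*

## 1. Introduction

A linear predictor is commonly trained by *empirical risk minimization* (ERM). Given inputs $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^d$, convex losses $\phi_1,\dots,\phi_n:\mathbb R\to\mathbb R$ and a constant $\lambda>0$, the sign constrained ERM problem reads

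$$
\begin{aligned}
&\min\quad P(\boldsymbol w)\quad\text{wrt }\boldsymbol w\in\mathcal S,\\
&\text{where}\quad P(\boldsymbol w):=\frac\lambda2\|\boldsymbol w\|^2+\frac1n\sum_{i=1}^n\phi_i(\langle\boldsymbol w,\boldsymbol x_i\rangle).
\end{aligned}\tag{1}
$$

Here $\mathcal S:=\{\boldsymbol w\in\mathbb R^d\mid \forall h\in\mathcal I_\ge,\ w_h\ge0\}$ for a given index set $\mathcal I_\ge\subseteq\{1,\dots,d\}$. A constraint $w_h\le0$ takes this form once the $h$th feature is negated.

Takada et al. [13] solve (1) by SDCA with a line search. Their main theorem bounds the number of iterations needed to reach a given expected primal error. Its proof uses three lemmas. The first computes the dual objective. The second bounds its piecewise quadratic term by a case analysis on signs, and the third splits the duality gap over the examples.

In this paper, we replace the three lemmas by a single lemma with a one-line proof. Each dual variable specifies a line lying under one loss. Substituting these lines for the losses turns $P$ into a quadratic *lower model*, whose minimum over $\mathcal S$ is the dual objective. An SDCA step mixes one line with the current tangent and then raises it. For a suitable mixing weight, the raise completes a square, so the new model lies above the required level at every feasible point. Hence we never have to ask which constraints become active during the step.

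Section 2 reviews earlier proofs and credits the ideas taken from them. Section 3 introduces the lower model, and Section 4 states the algorithm and the theorem. Section 5 compares the proofs, and Section 6 concludes. Complete proofs are in the appendices.

## 2. Related work

Sign constraints were combined with SDCA by Kato et al. [5], and with the Frank-Wolfe algorithm by Tajima et al. [12]. The algorithm and the theorem treated here are those of [13].

The convergence analysis of SDCA is due to Shalev-Shwartz and Zhang [11]. They extended it to general strongly convex regularizers [10], and Csiba et al. [1] state the resulting bound for an arbitrary starting point. With the regularizer $\frac12\|\cdot\|^2$ restricted to $\mathcal S$, the argument of [10] also applies to the algorithm of [13]. This is the simplest earlier route to the theorem that we know of. It relies on the smoothness of the conjugate of the regularizer. Fareed and Lodhi [3] recently gave a compact account of [11] for exact coordinate maximization without constraints. We take the trial step size, the comparison of the gain with the duality gap, and the final recursion from [10], [11].

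Lower models are also known. Defazio [2, Sect. 3.6] describes SDCA through linear lower bounds on the losses. Lin et al. [6] analyze MISO-Prox, which mixes old and new lower bounds without raising them; it is a different algorithm, and its stated rate has weaker constants. Adding an affine function to a quadratic model and completing the square is familiar from Nesterov's estimate sequences [7]. The direct analyses in [8], [9] concern other update rules.

Our contribution is to observe that the line search objective of [13] is, up to an additive constant, exactly the minimum of a raised lower model, and to obtain the theorem with its exact constants from this identity.

## 3. Primal and dual problems

As in [13], each $\phi_i$ is convex and $(1/\gamma)$-smooth for some $\gamma>0$, meaning that $\phi_i'$ is $(1/\gamma)$-Lipschitz. Its conjugate is $\phi_i^*(a):=\sup_{s\in\mathbb R}(as-\phi_i(s))$. The minimizer of (1) is denoted by $\boldsymbol w_\star$.

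The projection $\boldsymbol\pi(\boldsymbol v)$ onto $\mathcal S$ sets to zero the negative entries $v_h$ with $h\in\mathcal I_\ge$ and keeps the others. For $\boldsymbol\alpha\in\mathbb R^n$, put

$$
\begin{aligned}
&\bar{\boldsymbol w}(\boldsymbol\alpha):=\frac1{\lambda n}\sum_{i=1}^n\alpha_i\boldsymbol x_i,\qquad
\boldsymbol w(\boldsymbol\alpha):=\boldsymbol\pi(\bar{\boldsymbol w}(\boldsymbol\alpha)),\\
&D(\boldsymbol\alpha):=-\frac\lambda2\|\boldsymbol w(\boldsymbol\alpha)\|^2-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i).
\end{aligned}\tag{2}
$$

The dual problem is to maximize $D$. We call $\boldsymbol\alpha$ *feasible* if $D(\boldsymbol\alpha)$ is finite. We write $D_\star:=\sup D$, which equals $D(\boldsymbol\alpha_\star)$ for any dual solution $\boldsymbol\alpha_\star$.

Define $\ell_i(\boldsymbol y;a):=-a\langle\boldsymbol y,\boldsymbol x_i\rangle-\phi_i^*(-a)$. The definition of the conjugate gives

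$$
\ell_i(\boldsymbol y;a)\le\phi_i(\langle\boldsymbol y,\boldsymbol x_i\rangle),\quad\text{with equality if }a=-\phi_i'(\langle\boldsymbol y,\boldsymbol x_i\rangle).\tag{3}
$$

The equality holds because a concave function is maximized where its derivative vanishes. For feasible $\boldsymbol\alpha$, the *lower model* is

$$
L_{\boldsymbol\alpha}(\boldsymbol y):=\frac\lambda2\|\boldsymbol y\|^2+\frac1n\sum_{i=1}^n\ell_i(\boldsymbol y;\alpha_i)\ \le\ P(\boldsymbol y).\tag{4}
$$

Appendix A shows that

$$
\begin{aligned}
&L_{\boldsymbol\alpha}(\boldsymbol w(\boldsymbol\alpha))=D(\boldsymbol\alpha),\quad\text{and}\\
&\forall\boldsymbol y\in\mathcal S,\quad L_{\boldsymbol\alpha}(\boldsymbol y)\ge D(\boldsymbol\alpha)+\frac\lambda2\|\boldsymbol y-\boldsymbol w(\boldsymbol\alpha)\|^2.
\end{aligned}\tag{5}
$$

Taking $\boldsymbol y=\boldsymbol w_\star$ in (4) and (5) gives weak duality, $D_\star\le P(\boldsymbol w_\star)$.

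## 4. SDCA framework

Let $\boldsymbol\alpha$ be the current feasible point, and abbreviate $\bar{\boldsymbol w}:=\bar{\boldsymbol w}(\boldsymbol\alpha)$ and $\boldsymbol w:=\boldsymbol w(\boldsymbol\alpha)$. Set

$$
u_i:=-\phi_i'(\langle\boldsymbol w,\boldsymbol x_i\rangle),\qquad q_i:=u_i-\alpha_i .
$$

By (3), $\phi_i^*(-u_i)$ is finite. An iteration moves one variable $\alpha_i$ a fraction $\eta\in[0,1]$ of the way to $u_i$, choosing $\eta$ to maximize

$$
\begin{aligned}
J_i(\eta):={}&\frac\lambda2\|\boldsymbol w\|^2-\frac\lambda2\Bigl\|\boldsymbol\pi\Bigl(\bar{\boldsymbol w}+\frac{\eta q_i}{\lambda n}\boldsymbol x_i\Bigr)\Bigr\|^2\\
&+\frac\eta n\bigl(\phi_i^*(-\alpha_i)-\phi_i^*(-u_i)\bigr)+\frac{\gamma q_i^2}{2n}\eta(1-\eta).
\end{aligned}\tag{6}
$$

This is the function $J_t^1$ of [13, Eq. (18)]. It is built from the textbook fact [4] that $\phi_i^*$ is $\gamma$-strongly convex: whenever $\phi_i^*(a)$ and $\phi_i^*(b)$ are finite and $\eta\in[0,1]$,

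$$
\phi_i^*((1-\eta)a+\eta b)\le(1-\eta)\phi_i^*(a)+\eta\phi_i^*(b)-\frac\gamma2\eta(1-\eta)(a-b)^2 .\tag{7}
$$

Appendix C recalls the proof. Let $\boldsymbol e_i$ be the $i$th unit vector. Inserting (7) with $a=-\alpha_i$ and $b=-u_i$ into (2) gives

$$
\forall\eta\in[0,1],\quad D(\boldsymbol\alpha+\eta q_i\boldsymbol e_i)\ge D(\boldsymbol\alpha)+J_i(\eta).\tag{8}
$$

In particular, all iterates of the following algorithm are feasible.

**Algorithm 1:** Sign constrained SDCA [13].

> Start from any feasible $\boldsymbol\alpha^{(0)}$. For $t=1,2,\dots$:
> 1. Draw $i$ uniformly from $\{1,\dots,n\}$, independently of earlier draws.
> 2. With $\boldsymbol\alpha=\boldsymbol\alpha^{(t-1)}$, find $\eta_t\in\operatorname{argmax}_{\eta\in[0,1]}J_i(\eta)$.
> 3. Set $\boldsymbol\alpha^{(t)}:=\boldsymbol\alpha^{(t-1)}+\eta_tq_i\boldsymbol e_i$.
>
> The predictor at time $t\ge0$ is $\boldsymbol w^{(t)}:=\boldsymbol w(\boldsymbol\alpha^{(t)})$.

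**Theorem 1:** Write $h_{\rm P}^{(t)}:=P(\boldsymbol w^{(t)})-P(\boldsymbol w_\star)$ and $h_{\rm D}^{(t)}:=D_\star-D(\boldsymbol\alpha^{(t)})$ for the errors of Algorithm 1, and put

$$
R:=\max_i\|\boldsymbol x_i\|,\qquad\beta:=\frac{\lambda\gamma}{\lambda n\gamma+R^2}.
$$

Then, for every $t\ge0$,

$$
\mathbb E\bigl[h_{\rm P}^{(t)}\bigr]\le\beta^{-1}(1-\beta)^{t+1}h_{\rm D}^{(0)}.\tag{9}
$$

Consequently, given $\epsilon_{\rm P}>0$, we have $\mathbb E[h_{\rm P}^{(t)}]\le\epsilon_{\rm P}$ whenever

$$
t\ge\frac{\lambda n\gamma+R^2}{\lambda\gamma}\log\left(\frac{h_{\rm D}^{(0)}}{\epsilon_{\rm P}}\,\frac{\lambda n\gamma+R^2}{\lambda\gamma}\right).\tag{10}
$$

The last assertion is Theorem 1 of [13], with $\log0$ read as $-\infty$. Appendix B contains the proof.

## 5. Comparison of proofs

The proofs in [10] and [13] and the present proof all use (3), (7), the trial step $\eta=n\beta$ and a geometric recursion. Table 1 lists what else each one needs.

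**Table 1** Remaining ingredients of the three proofs.

| Ingredient | Takada et al. [13] | Proximal SDCA [10] | This paper |
|---|---|---|---|
| Dual function and weak duality | Their Lemma 1 and a Lagrangian with $n$ extra variables | Fenchel duality | Lemma 1 |
| Smoothness bound for $\lVert\boldsymbol\pi(\cdot)\rVert^2$ | Their Lemma 2, by cases on signs | Smoothness of the conjugate of a strongly convex function | Not used |
| Splitting of the duality gap | Their Lemma 3 | Fenchel-Young equality for the regularizer | Subtracting (4) from (1) |
| Gain of one step | Expansion, regrouping and a remainder estimate | Expansion, regrouping and a remainder estimate | One completed square |

The smoothness bound in the second row is the conjugate form of the growth inequality in (5). The earlier proofs pass to the conjugate of the regularizer to estimate the gain, and then pass back to recognize the duality gap. Keeping the variable $\boldsymbol y$ removes both passages.

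The second passage is delicate under constraints. In the advance publication version of [13], Eq. (A·16) equates $\|\bar{\boldsymbol w}\|^2$ with $(\lambda n)^{-1}\sum_j\alpha_j\langle\boldsymbol w,\boldsymbol x_j\rangle$. The latter quantity is $\langle\boldsymbol w,\bar{\boldsymbol w}\rangle=\|\boldsymbol w\|^2$, so the two differ whenever $\bar{\boldsymbol w}\notin\mathcal S$. The statement of their Lemma 3 is nevertheless correct, as (A·4) below and weak duality show.

## 6. Conclusions

The convergence theorem for sign constrained SDCA was reproved at full strength. The constraints enter only through Lemma 1, which minimizes a quadratic function over $\mathcal S$. Once the line search objective is written as such a minimum, one completed square bounds the gain of an iteration.

## Appendix A: Deriving the dual function from the lower model

**Lemma 1:** Let $Q(\boldsymbol y):=\frac\lambda2\|\boldsymbol y\|^2-\lambda\langle\boldsymbol y,\boldsymbol v\rangle+c$, where $\boldsymbol v\in\mathbb R^d$ and $c\in\mathbb R$. Then

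$$
\forall\boldsymbol y\in\mathcal S,\quad Q(\boldsymbol y)\ge c-\frac\lambda2\|\boldsymbol\pi(\boldsymbol v)\|^2+\frac\lambda2\|\boldsymbol y-\boldsymbol\pi(\boldsymbol v)\|^2,\tag{A·1}
$$

with equality at $\boldsymbol y=\boldsymbol\pi(\boldsymbol v)$. In particular, $\min_{\mathcal S}Q=c-\frac\lambda2\|\boldsymbol\pi(\boldsymbol v)\|^2$.

**Proof of Lemma 1:** The left side minus the right side is

$$
\lambda\langle\boldsymbol y,\boldsymbol\pi(\boldsymbol v)-\boldsymbol v\rangle=\lambda\sum_{h\in\mathcal I_\ge:\ v_h<0}y_h|v_h|,
$$

which is non-negative on $\mathcal S$ and zero at $\boldsymbol y=\boldsymbol\pi(\boldsymbol v)$.

*q.e.d. of Lemma 1*

The model $L_{\boldsymbol\alpha}$ is the function $Q$ with $\boldsymbol v=\bar{\boldsymbol w}(\boldsymbol\alpha)$ and $c=-\frac1n\sum_i\phi_i^*(-\alpha_i)$. This proves (5).

## Appendix B: Proof of Theorem 1

Condition on the first $t$ draws, and use the notation of Section 4 with $\boldsymbol\alpha=\boldsymbol\alpha^{(t)}$. For each $i$, the tangent minus the current line is the affine function

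$$
G_i(\boldsymbol y):=\ell_i(\boldsymbol y;u_i)-\ell_i(\boldsymbol y;\alpha_i)=-q_i\langle\boldsymbol y,\boldsymbol x_i\rangle+\phi_i^*(-\alpha_i)-\phi_i^*(-u_i).
$$

Adding $\frac\eta nG_i$ to $L_{\boldsymbol\alpha}$ adds $\frac{\eta q_i}{\lambda n}\boldsymbol x_i$ to $\boldsymbol v$ and $\frac\eta n(\phi_i^*(-\alpha_i)-\phi_i^*(-u_i))$ to $c$. By Lemma 1, definition (6) therefore says that

$$
D(\boldsymbol\alpha)+J_i(\eta)=\min_{\boldsymbol y\in\mathcal S}\Bigl\{L_{\boldsymbol\alpha}(\boldsymbol y)+\frac\eta nG_i(\boldsymbol y)+\frac{\gamma q_i^2}{2n}\eta(1-\eta)\Bigr\}.\tag{A·2}
$$

Take $\eta=n\beta\in(0,1]$, for which $\gamma(1-\eta)=\beta R^2/\lambda$, and put $\boldsymbol\delta:=\beta q_i\boldsymbol x_i/\lambda$. For $\boldsymbol y\in\mathcal S$, the three terms in braces satisfy

$$
\begin{aligned}
L_{\boldsymbol\alpha}(\boldsymbol y)&\ge D(\boldsymbol\alpha)+\frac\lambda2\|\boldsymbol y-\boldsymbol w\|^2\qquad\text{by (5)},\\
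\frac\eta nG_i(\boldsymbol y)&=\beta G_i(\boldsymbol w)-\lambda\langle\boldsymbol y-\boldsymbol w,\boldsymbol\delta\rangle,\\
\frac{\gamma q_i^2}{2n}\eta(1-\eta)&=\frac{\beta^2q_i^2R^2}{2\lambda}\ge\frac\lambda2\|\boldsymbol\delta\|^2 .
\end{aligned}
$$

The right sides add up to $D(\boldsymbol\alpha)+\beta G_i(\boldsymbol w)+\frac\lambda2\|\boldsymbol y-\boldsymbol w-\boldsymbol\delta\|^2$, so $J_i(n\beta)\ge\beta G_i(\boldsymbol w)$. If $i$ is the next index drawn, then (8) and the choice of $\eta_{t+1}$ give

$$
h_{\rm D}^{(t)}-h_{\rm D}^{(t+1)}\ge J_i(\eta_{t+1})\ge J_i(n\beta)\ge\beta G_i(\boldsymbol w).\tag{A·3}
$$

By (3), $\ell_i(\boldsymbol w;u_i)=\phi_i(\langle\boldsymbol w,\boldsymbol x_i\rangle)$. Subtracting (4) from (1) and using (5) thus gives

$$
\frac1n\sum_{i=1}^nG_i(\boldsymbol w)=P(\boldsymbol w)-L_{\boldsymbol\alpha}(\boldsymbol w)=P(\boldsymbol w)-D(\boldsymbol\alpha),\tag{A·4}
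$$

which is at least $h_{\rm P}^{(t)}+h_{\rm D}^{(t)}$ by weak duality. Averaging (A·3) over $i$, and then over the first $t$ draws, we obtain

$$
\mathbb E\bigl[h_{\rm D}^{(t+1)}\bigr]+\beta\,\mathbb E\bigl[h_{\rm P}^{(t)}\bigr]\le(1-\beta)\,\mathbb E\bigl[h_{\rm D}^{(t)}\bigr].\tag{A·5}
$$

Both terms on the left are non-negative. Dropping the second gives $\mathbb E[h_{\rm D}^{(t)}]\le(1-\beta)^th_{\rm D}^{(0)}$ by induction. Dropping the first then gives (9). Finally, the right side of (9) is at most $\beta^{-1}e^{-\beta t}h_{\rm D}^{(0)}$, which is at most $\epsilon_{\rm P}$ under (10).

*q.e.d. of Theorem 1*

## Appendix C: Deriving inequality (7)

This classical inequality is quoted without proof in [10] and [13]. For completeness we include the standard calculation, which also appears in [3].

Drop the index $i$, fix $s\in\mathbb R$, and put $g:=\phi'(s)$ and $m:=(1-\eta)a+\eta b$. Integrating the Lipschitz bound on $\phi'$ gives $\phi(s+r)\le\phi(s)+gr+r^2/(2\gamma)$ for all $r$. With $r=\gamma(a-g)$,

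$$
\phi^*(a)\ge a(s+r)-\phi(s+r)\ge as-\phi(s)+\frac\gamma2(a-g)^2,
$$

and likewise for $b$. Since $(1-\eta)(a-g)^2+\eta(b-g)^2=(m-g)^2+\eta(1-\eta)(a-b)^2$, it follows that

$$
(1-\eta)\phi^*(a)+\eta\phi^*(b)\ge ms-\phi(s)+\frac\gamma2\eta(1-\eta)(a-b)^2 .
$$

Taking the supremum over $s$ yields (7).

## References

[1] Dominik Csiba, Zheng Qu, and Peter Richtárik. Stochastic dual coordinate ascent with adaptive probabilities. In *Proceedings of the 32nd International Conference on Machine Learning*, 2015. arXiv:1502.08053.

[2] Aaron Defazio. *New Optimisation Methods for Machine Learning*. PhD thesis. arXiv:1510.02533, 2015.

[3] Kamran Fareed and Alina Lodhi. Variance reduction note 8: The convergence of SDCA. arXiv:2612.09836, 2026.

[4] Jean-Baptiste Hiriart-Urruty and Claude Lemaréchal. *Fundamentals of Convex Analysis*. Springer, 2001.

[5] Tsuyoshi Kato, Misato Kobayashi, and Daisuke Sano. Sign-constrained regularized loss minimization. arXiv:1710.04380, 2017.

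[6] Hongzhou Lin, Julien Mairal, and Zaid Harchaoui. A universal catalyst for first-order optimization. In *Advances in Neural Information Processing Systems 28*, 2015. arXiv:1506.02186.

[7] Yurii Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer Academic Publishers, 2004.

[8] Zheng Qu, Peter Richtárik, and Tong Zhang. Randomized dual coordinate ascent with arbitrary sampling. arXiv:1411.5873, 2014.

[9] Shai Shalev-Shwartz. SDCA without duality. arXiv:1502.06177, 2015.

[10] Shai Shalev-Shwartz and Tong Zhang. Proximal stochastic dual coordinate ascent. arXiv:1211.2717, 2012.

[11] Shai Shalev-Shwartz and Tong Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *Journal of Machine Learning Research*, 14:567–599, 2013.

[12] Kenya Tajima, Kohei Tsuchida, Esmeraldo Ronnie R. Zara, Naoya Ohta, and Tsuyoshi Kato. Learning sign-constrained support vector machines. In *25th International Conference on Pattern Recognition*, 2021. arXiv:2101.01473.

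[13] Yuya Takada, Rikuto Mochida, Miya Nakajima, Syun-suke Kadoya, Daisuke Sano, and Tsuyoshi Kato. Stochastic dual coordinate ascent for learning sign constrained linear predictors. *IEICE Transactions on Information and Systems*, advance publication, 2024. doi:10.1587/transinf.2023EDP7139.
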